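# Long-Run Influence Maximization Under Linear-Threshold Models with Changing Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** Yang, Wang and Truong introduced a linear-threshold model with negative influence (LT-N), in which a user's first attitude is permanent. They asked for a model in which activated users can change their attitudes while influence remains monotone and submodular. We study linear-threshold activation with persistent uniform thresholds and committed seeds. Every other active user keeps revising her attitude according to the weighted opinions of all her active friends.

**Methodology/results:** If no user who exercises independent judgment lies on a directed cycle, the long-run expected positive spread equals that of LT-N, so it is monotone and submodular. This covers competition between positive and negative seeds on every directed network when users only imitate. We also prove long-run submodularity on every network for a model in which all users can draw on good or bad first-hand experience. There, experience comes from a submodular adoption process that the conversation does not affect. In both cases, with $n$ users who revise with probability at least $\rho$ per step, one greedy seed set is a $(1-1/e-\epsilon)$-approximation at all times beyond $O(n/(\rho\epsilon))$. For the first model, approximation within a factor $n^c$, for some $c>0$, becomes NP-hard if judgment is allowed on cycles or if horizons as short as $n^{1-\delta}$ are allowed.

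**Managerial implications:** Under these conditions, a firm that cares about lasting sentiment can choose seeds without knowing how first impressions form or how fast each user reconsiders.

## 1. Introduction

A word-of-mouth campaign does not end when the message stops reaching new people. Those it has reached continue to talk. An enthusiast may be turned by a disappointed friend, and a skeptic may be won over months later. A firm that chooses its seed users therefore affects two things: who joins the conversation, and the opinions on which the conversation settles. These effects interact, because every new participant changes the mix of opinions that her friends hear.

**Problem of interest.** An agent selects at most $K$ seeds in a directed network, and users are activated as in the Linear Threshold (LT) model. In the LT-N model of Yang et al. (2019), a newly activated user chooses an attitude once. She combines her own judgment with the attitudes of her *most recently* activated friends, and the resulting positive spread is monotone and submodular. Yang et al. ask whether such properties can survive when attitudes may change.

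We let each active user apply the LT-N rule repeatedly, to the *current* attitudes of *all* her active friends. There are reasons to expect trouble. Applying this rule just once already destroys monotonicity and submodularity (Borodin et al. 2010). Applying it repeatedly runs a voter model on a random subgraph that depends on the seeds, and hitting times on that subgraph can be exponential in $n$.

**Overview of results.** In the **first part**, we show that these difficulties cancel once we average over the cascade. The probability that an LT cascade ends at a given set is proportional to a determinant. The same determinant is the denominator in the formulas for the voter model on that set. This has two consequences (Theorem 1).

- The long-run positive spread differs from the LT-N spread by at most an explicit *echo* term. This term is zero when no user with independent judgment lies on a directed cycle. In particular, the model of Borodin et al. becomes monotone and submodular in the long run, on every network, once users may change their minds.
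- On every network, the expected positive spread is close to its limit after $O(n/(\rho\epsilon))$ steps. The error is at most $\epsilon$ times the LT-N optimum.

In the **second part**, we give a model on arbitrary networks in which the campaign itself creates negative opinions. A product spreads by any submodular adoption process that does not depend on the conversation. Adopters bring good or bad experiences into the conversation, and every non-committed participant keeps revising her attitude. The long-run positive spread is again monotone and submodular (Theorem 2). This answers the question of Yang et al. for the long-run objective.

In the **third part**, we show that the restrictions in the first part are needed. Allowing judgment on cycles, or horizons as short as $n^{1-\delta}$, makes the problem NP-hard to approximate within a polynomial factor (Theorem 3).

Section 2 reviews related work, and Sections 3, 4 and 5 present the three parts. Complete proofs are in the appendix.

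## 2. Literature Review

Kempe et al. (2003) formulated influence maximization under the LT and Independent Cascade (IC) models and proved that the spread is monotone and submodular. The greedy algorithm of Nemhauser et al. (1978), run on sampled values, then achieves the ratio $1-1/e-\epsilon$. Mossel and Roch (2010) extended submodularity to all threshold models with monotone submodular local functions. Under LT, the problem is APX-hard even on acyclic networks (Liu and Tao 2026).

### 2.1. Negativity-Aware Models with Fixed Attitudes

Chen et al. (2011) added emerging negative opinions to IC through a common quality factor. Borodin et al. (2010) studied competition under LT, where a newly activated user picks a side in proportion to the weights of her active friends. Lu et al. (2013) recovered submodularity by counting only the friends activated in the preceding step. LT-N uses the same recency rule and adds individual autonomy factors. Attitudes are permanent in all these models.

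Theorem 1 gives the recency rule a justification. When there is no echo, it produces in one pass the expected outcome of an unlimited conversation among all active friends.

### 2.2. Models with Changing States

Seed selection is tractable in the voter model (Even-Dar and Shapira 2007, Yildiz et al. 2013) and in the Friedkin–Johnsen model (Gionis et al. 2013). Our random-walk description of equilibrium on a fixed graph comes from this literature. In these models everyone holds an opinion from the start, so the seeds do not change who takes part.

Kempe et al. (2003) treat a non-progressive model in which thresholds are redrawn at each step, so users lapse into inactivity. Chan and Ning (2015) keep thresholds fixed and obtain submodularity on acyclic networks, with a single attitude. Caliò and Tagarelli (2018) allow users to switch between campaigns. Banerjee et al. (2021) study averaging among informed agents. Tu and Neumann (2022) let a cascade shift the innate opinions in a Friedkin–Johnsen model on a fixed graph.

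We know of no earlier submodularity theorem for repeated revision among the users that a threshold cascade has activated. Our tools are classical: the directed matrix-tree theorem (see Chaiken 1982), and the loop-erasure calculation behind the algorithm of Wilson (1996) (see Lawler and Limic 2010, Chapter 9). The new step is to average these formulas over the law of the cascade.

## 3. Diffusion Model with Attitude Revision

The network has node set $V$, with $|V|=n$, and no self-loops. The weight $w(u,v)\ge0$ is the influence of $u$ on $v$. We write $w(A,v)=\sum_{u\in A}w(u,v)$ and assume $w(V,v)\le1$.

As in LT-N, node $v$ has autonomy factors $q^+(v),q^-(v)\ge0$ with $r(v)=q^+(v)+q^-(v)\le1$. We call $v$ *autonomous* if $r(v)>0$. Each node also has a revision probability $\rho_v\in[\rho,1]$, where $\rho>0$.

A fixed set $D\subsetneq V$ of *detractors*, possibly empty, is committed to the negative attitude. The seeds $S\subseteq V\setminus D$ are committed to the positive attitude. We call $R=S\cup D$ the *roots*. Let $A_t$ and $A_t^+$ be the sets of active and of positive nodes after step $t$. The model, which we call LT-R, runs as follows.

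- Each node draws an independent threshold $b_v$, uniform on $(0,1]$. Initially $A_0=R$ and $A_0^+=S$.
- In step $t+1$, an inactive node $v$ becomes permanently active if $w(A_t,v)\ge b_v$. Its first attitude is chosen by an arbitrary rule that may use the history and fresh randomness.
- In the same step, each $v\in A_t\setminus R$ independently revises with probability $\rho_v$. A revising node becomes positive with probability
$$q^+(v)+(1-r(v))\,\frac{w(A_t^+,v)}{w(A_t,v)},\tag{1}$$
and negative otherwise.

The objective at horizon $T$ is $F_T(S)=\mathbb E|A_T^+|$.

**Example 1.** Suppose no node is autonomous. Node $v$ gives weight $1/3$ to a detractor and to each of two relays. Each relay gives weight $1$ to its own potential seed. If first attitudes follow (1), then $v$ starts out positive with probability $1/6$ under one seed and $4/9$ under two. These are increasing returns. In the long run, the probabilities are $1/3$ and $2/3$.

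### 3.1. Live Paths and Echo

We recall the live-edge description of LT-N, with detractors added. Each $v\notin D$ independently picks a *parent* $u$ with probability $w(u,v)$, and no parent with the remaining probability. It also tosses an independent coin that shows $+$, $-$ or blank with probabilities $q^+(v)$, $q^-(v)$ and $1-r(v)$.

The *live path* of $v$ starts at $v$ and follows parents. It stops when it reaches a node without a parent or closes a cycle. If the path meets $R$, its *verdict* is the first non-blank coin strictly before the first root. If all these coins are blank, the verdict is the sign of that root.

Let $f_v^+(S)$ be the probability that $v$ has a positive verdict, and let $f^+(S)=\sum_v f_v^+(S)$. For $D=\emptyset$, this is the LT-N positive spread (Yang et al. 2019, Appendix B). For every $D$, it is monotone and submodular (Appendix A.1).

Define the *echo* of the network by
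$$\Xi=\sum_{v,x\in V}r(x)\,\mathbb P(\text{the live path of }v\text{ closes a cycle that contains }x).$$
It does not depend on $S$.

### 3.2. Influence Maximization

**Theorem 1.** *For every LT-R instance and every seed set $S$, the limit $F_\infty(S)=\lim_{T\to\infty}F_T(S)$ exists. It depends neither on the first-attitude rule nor on the revision probabilities. Moreover,*
$$|F_\infty(S)-f^+(S)|\le\Xi,\tag{2}$$
*and for every $T\ge n$,*
$$|F_T(S)-F_\infty(S)|\le\frac{\sum_{x\notin D}f^+(\{x\})}{\rho\,(T-n+1)}.\tag{3}$$
*In particular, if no autonomous node lies on a directed cycle, then $F_\infty=f^+$, and $F_\infty$ is monotone and submodular.*

*Proof sketch.* Given the final active set, we trace the attitude of $v$ backward along a random walk on that set. We erase the loops of this walk as they form. Lemma 1 shows that, averaged over the cascade, the erased walk ends with the law of the live path. It also shows that the expected time spent at any unfinished path is at most the probability that this path is live. The erased loops account for (2), and the total time accounts for (3). The details are in Appendix A. ∎

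**Corollary 1.** *Let $K\ge1$ and $\epsilon\in(0,1/2)$. The greedy algorithm, run on sampled values of $f^+$, takes time polynomial in the input size and $1/\epsilon$. With probability at least $0.99$, its output $\hat S$ satisfies*
$$F_T(\hat S)\ge(1-1/e-\epsilon)\max_{|S|\le K}F_T(S)-2\Xi$$
*simultaneously for all $T\ge n+3n/(\rho\epsilon)$, including $T=\infty$.*

*Proof.* Let $f^*=\max_{|S|\le K}f^+(S)$. Since $f^*\ge1$ and each sample lies in $[0,n]$, polynomially many samples give $f^+(\hat S)\ge(1-1/e-\epsilon/3)f^*$ with the stated probability. For the stated horizons, the right side of (3) is at most $\epsilon f^*/3$. Hence
$$F_T(\hat S)\ge(1-1/e-2\epsilon/3)f^*-\Xi,\qquad \max_{|S|\le K}F_T(S)\le(1+\epsilon/3)f^*+\Xi.$$
Eliminating $f^*$ gives the claim. ∎

The echo vanishes on every network without autonomous users, and on every acyclic network. It is also small when individual ties are weak. Suppose $w(V,v)\le1-\delta$ and $w(u,v)\le\omega$ for all $u,v$. The probability that a live path makes $k$ steps and then closes a cycle of a given length is at most $(1-\delta)^k\omega$. Therefore
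$$\Xi\le n\omega\sum_{k\ge0}\binom{k+2}{2}(1-\delta)^k=\frac{n\omega}{\delta^3}.$$

Two examples show what Theorem 1 relies on.

**Example 2 (averaging over the cascade).** Let $v_0$ be a seed. For $1\le i<k$, let $v_i$ give weight $1/2$ to each of $v_{i-1}$ and $v_k$. Let $v_k$ give weight $1$ to $v_{k-1}$. If all nodes are active, the backward walk from $v_k$ needs at least $2^{k-1}$ steps in expectation to reach the seed. However, all nodes become active only with probability $2^{-(k-1)}$. Lemma 1 shows that this compensation occurs in every network.

**Example 3 (LT activation).** Replace LT activation by IC, and use the edge probabilities as the weights in (1), with no autonomy. Take edges $s\to u$, $u\to v$, and $v\to u_i\to u$ for $i=1,\dots,7$, all with probability $1$. A detractor points to $v$ with probability $1/4$. Each member of a large audience has probability-one edges from $v$ and from a seed $s'$.

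An audience member is positive in the long run with probability $7/8$. If $s$ is also seeded, then $v$ is always active and is positive with long-run probability $1/3$. The audience probability falls to $2/3$, so even monotonicity fails.

## 4. Revision with First-Hand Experience

We now let every user contribute her own judgment, on an arbitrary network. The idea is to distinguish trying a product from talking about it. We call the model LT-E.

The seeds start an *adoption process* $Y_0\subseteq Y_1\subseteq\cdots$, where $Y_t$ is the set of users who have tried the product by step $t$. In place of autonomy factors, user $v$ has weights $a^+(v),a^-(v)\ge0$ for the good and bad parts of her experience. We put $a(v)=a^+(v)+a^-(v)$ and require $a(v)+w(V,v)\le1$.

User $v$ joins the conversation in step $t+1$ if
$$a(v)\mathbf 1\{v\in Y_t\}+w(A_t,v)\ge b_v.$$
When she revises, she becomes positive with probability
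$$\frac{a^+(v)\mathbf 1\{v\in Y_t\}+w(A_t^+,v)}{a(v)\mathbf 1\{v\in Y_t\}+w(A_t,v)}.$$
Roots, thresholds, first attitudes and revision probabilities are as in LT-R. Let $G_T(S)=\mathbb E|A_T^+|$.

A campaign can backfire in this model. An extra seed may create a dissatisfied customer, who then turns friends that would otherwise have stayed positive.

### 4.1. Technical Assumptions

**Assumption 1 (Separate adoption).** *The adoption process is independent of the thresholds $b_v$ and of the randomness used for attitudes. It reaches its final set $Y(S)$ by step $n$.*

**Assumption 2 (Submodular adoption).** *For each $v$, the function $y_v(S)=\mathbb P(v\in Y(S))$ is monotone and submodular.*

Both assumptions hold when adoption follows LT, IC, or any threshold model covered by Mossel and Roch (2010), using its own randomness. The adoption network may differ from the conversation network.

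### 4.2. Influence Maximization

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. On every directed network and for all experience weights, $G_\infty=\lim_{T\to\infty}G_T$ exists and is monotone and submodular. For $T\ge2n$,*
$$|G_T(S)-G_\infty(S)|\le\frac{\sum_{x\notin D}G_\infty(\{x\})}{\rho\,(T-2n+1)}.$$
*Suppose also that adoption can be simulated in polynomial time. Then, for $\epsilon\in(0,1/2)$, the greedy algorithm runs in time polynomial in the input size and $1/\epsilon$. With probability at least $0.99$, its output is a $(1-1/e-\epsilon)$-approximation for $G_T$ simultaneously for all $T\ge2n+3n/(\rho\epsilon)$.*

*Proof sketch.* Given the adopters, experience acts as influence from two additional roots. No node is then autonomous, so the argument for Theorem 1 applies with zero echo. Averaging over the adopters expresses $G_\infty$ as a mixture of submodular functions. The details are in Appendix B. ∎

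## 5. Limits of Approximation

The multiplicative guarantee of Corollary 1 needs a small echo and a horizon of order $n$. Neither requirement can be dropped.

**Theorem 3.** *Consider LT-R instances in which all $\rho_v=1$ and first attitudes follow (1).*

*(a) There is $c>0$ such that maximizing $F_\infty$ over $|S|\le K$ is NP-hard to approximate within a factor $n^c$, when autonomous nodes may lie on cycles.*

*(b) For every $\delta\in(0,1)$, there is $c>0$ such that maximizing $F_T$ over $|S|\le K$ is NP-hard to approximate within a factor $n^c$, even when no autonomous node lies on a cycle and $T\ge n^{1-\delta}$.*

*Proof sketch.* A node with a follower who talks back to it passes on little positive influence, unless it has other active friends who outweigh the follower. We use such nodes to test whether edges of a graph are covered. Logarithmically many layers of tests turn a constant gap for vertex cover into a polynomial gap. In (a), the follower is always negative. In (b), it only imitates, and we observe the first arrival of positive influence. The details are in Appendix C. ∎

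## 6. Conclusion

We have shown that unlimited attitude revision is compatible with submodularity under LT activation. The property holds in the long run if judgment stays off directed cycles, or if it enters through a separate submodular adoption process. It holds up to a small error after $O(n/(\rho\epsilon))$ steps.

Two questions remain. First, Theorem 3(a) uses directed networks with very uneven autonomy factors. Symmetric networks with uniform factors may admit a constant ratio despite their echo. Second, repeated revisions reveal information about relative edge weights within a single cascade. It would be useful to know how much this lowers the regret of learning from node-level feedback.

## References

Banerjee A, Breza E, Chandrasekhar AG, Mobius M (2021) Naïve learning with uninformed agents. *American Economic Review* 111(11).

Borodin A, Filmus Y, Oren J (2010) Threshold models for competitive influence in social networks. *WINE*.

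Caliò A, Tagarelli A (2018) Trust-based dynamic linear threshold models for non-competitive and competitive influence propagation. arXiv:1805.11303.

Chaiken S (1982) A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3(3).

Chan THH, Ning L (2015) Influence maximization under the non-progressive linear threshold model. arXiv:1504.00427.

Chen W, et al. (2011) Influence maximization in social networks when negative opinions may emerge and propagate. *SDM*.

Even-Dar E, Shapira A (2007) A note on maximizing the spread of influence in social networks. *WINE*.

Gionis A, Terzi E, Tsaparas P (2013) Opinion maximization in social networks. *SDM*.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.

Lawler GF, Limic V (2010) *Random Walk: A Modern Introduction*. Cambridge University Press.

Liu P, Tao B (2026) Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.

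Lu W, Bonchi F, Goyal A, Lakshmanan LVS (2013) The bang for the buck: Fair competitive viral marketing from the host perspective. *KDD*.

Mossel E, Roch S (2010) Submodularity of influence in social networks: From local to global. *SIAM J. Computing* 39(6).

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

Petrank E (1994) The hardness of approximation: Gap location. *Computational Complexity* 4.

Tu S, Neumann S (2022) A viral marketing-based model for opinion dynamics in online social networks. arXiv:2202.03573.

Wilson DB (1996) Generating random spanning trees more quickly than the cover time. *STOC*.

Yang S, Wang S, Truong VA (2019) Online learning and optimization under a new linear-threshold model with negative influence. arXiv:1911.03276.

Yildiz E, Ozdaglar A, Acemoglu D, Saberi A, Scaglione A (2013) Binary opinion dynamics with stubborn agents. *ACM Trans. Economics and Computation* 1(4).

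# Appendix

## A. Proof of Theorem 1

### A.1. Monotonicity and Submodularity of $f^+$

Fix all parents and coins, and consider the live path of $v$. There are three cases.

- The first non-blank coin is $-$, at node $x$. The verdict is positive exactly when $S$ meets the path at or before $x$.
- All coins are blank. The verdict is positive exactly when $S$ meets the path.
- The first non-blank coin is $+$. The verdict is positive exactly when $S\cup D$ meets the path.

Each of these indicators is monotone and submodular in $S$. Hence so is $f^+$.

### A.2. The Law of the Final Active Set

For $R'\supseteq D$, let $\mathcal A(R')$ be the set of nodes whose live paths meet $R'$. It depends only on the parents of nodes outside $R'$. By the live-edge theorem of Kempe et al. (2003), the final active set of the LT process started from $R$ has the law of $\mathcal A(R)$.

For $A\supseteq R'$, define
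$$Z(A,R')=\sum_{\phi}\ \prod_{u\in A\setminus R'}w(\phi(u),u),\qquad \chi(A)=\prod_{u\notin A}\bigl(1-w(A,u)\bigr),$$
where $\phi$ ranges over the maps $A\setminus R'\to A$ that have no cycle. We have $\mathcal A(R')=A$ exactly when the parents on $A\setminus R'$ form such a map and no node outside $A$ picks a parent in $A$. Thus
$$\mathbb P(\mathcal A(R')=A)=\chi(A)\,Z(A,R').\tag{4}$$

The directed matrix-tree theorem states that $Z(A,R')$ is the determinant of the matrix indexed by $A\setminus R'$ whose $(v,v)$ entry is $w(A,v)$ and whose $(v,u)$ entry is $-w(u,v)$ for $u\ne v$.

Call $A\supseteq R$ *feasible* if $Z(A,R)>0$. For feasible $A$, put $U=A\setminus R$. The *listening walk* moves from $v\in U$ to $u\in A$ with probability
$$P_A(v,u)=\frac{w(u,v)}{w(A,v)},$$
and stops on reaching $R$. By feasibility, it stops almost surely. For $W\subseteq U$, let $d(W)$ be the principal minor of $I-P_A$ on $W$, with $d(\emptyset)=1$. Rescaling rows in the matrix-tree theorem gives
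$$d(W)=\frac{Z(A,A\setminus W)}{\prod_{u\in W}w(A,u)}>0.\tag{5}$$

### A.3. The Loop-Erased Listening Walk

Fix $v\notin R$. Draw the final active set $A$. If $v\in A$, run the listening walk $X_0=v,X_1,\dots$ until it stops. Let $L_t$ be the simple path obtained from $X_0,\dots,X_t$ by erasing loops in the order in which they form.

Let $\gamma=(\gamma_0,\dots,\gamma_k)$ be a simple path with $\gamma_0=v$ and $\gamma_0,\dots,\gamma_{k-1}\notin R$. We also write $\gamma$ for its set of nodes. Put
$$w(\gamma)=\prod_{i<k}w(\gamma_{i+1},\gamma_i).$$
This is the probability that the live path of $v$ begins with $\gamma$. Let $\Lambda_\gamma$ be the number of times $t$, up to and including the stopping time, at which $L_t=\gamma$. Set $\Lambda_\gamma=0$ if $v\notin A$.

**Lemma 1.**

*(i) If $\gamma_k\in R$, then $\mathbb E\Lambda_\gamma=w(\gamma)$.*

*(ii) If $\gamma_k=x\notin R$, then $\mathbb E\Lambda_\gamma\le w(\gamma)\,\mathbb E\bigl[w(\mathcal A(R\cup\gamma),x)\bigr]\le w(\gamma)$.*

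*Proof.* Assume $w(\gamma)>0$, since otherwise $\Lambda_\gamma=0$. Fix a feasible $A\supseteq\gamma$, and let $U_i=U\setminus\{\gamma_0,\dots,\gamma_{i-1}\}$.

Cut a finite walk with loop erasure $\gamma$ at its last visits to $\gamma_0,\gamma_1,\dots$. It then consists of a closed walk at $\gamma_0$ inside $U_0$, a step to $\gamma_1$, a closed walk at $\gamma_1$ inside $U_1$, and so on. In case (i), it ends with the step to $\gamma_k$. In case (ii), it ends with a closed walk at $\gamma_k$ inside $U_k$. The closed walks may be empty, and this decomposition is a bijection.

The total probability of the closed walks at $\gamma_i$ inside $U_i$ is the $(\gamma_i,\gamma_i)$ entry of the inverse of $(I-P_A)|_{U_i\times U_i}$. By Cramer's rule, it equals $d(U_{i+1})/d(U_i)$. The product of these ratios telescopes, so by (5),
$$\mathbb E[\Lambda_\gamma\mid A]=\frac{d(U\setminus\gamma)}{d(U)}\prod_{i<k}P_A(\gamma_i,\gamma_{i+1})=w(\gamma)\,\frac{Z(A,R\cup\gamma)}{Z(A,R)}\,\kappa(A).$$
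Here $\kappa(A)=1$ in case (i), and $\kappa(A)=w(A,x)$ in case (ii).

Now multiply by the probability (4) of $A$. The factor $Z(A,R)$ cancels, leaving
$$\mathbb E\Lambda_\gamma=w(\gamma)\sum_{A\supseteq R\cup\gamma,\ A\text{ feasible}}\chi(A)\,Z(A,R\cup\gamma)\,\kappa(A).$$
By (4) again, $\chi(A)Z(A,R\cup\gamma)$ is the probability that $\mathcal A(R\cup\gamma)=A$. Dropping the feasibility restriction proves (ii).

In case (i), we have $Z(A,R)\ge w(\gamma)Z(A,R\cup\gamma)$, because adding the edges of $\gamma$ to a map counted on the right creates no cycle. Every set with a nonzero term is therefore feasible, and the sum equals one. ∎

### A.4. Convergence

At each visit of the listening walk to a node $x\notin R$, toss a fresh coin with the law of the coin of $x$. The *verdict of the walk* is its first non-blank coin, or the sign of its final root if all coins are blank.

Let $z_v(A)$ be the probability, given $A$, that the walk from $v$ has a positive verdict. Set $z_v(A)=0$ for $v\notin A$. Then $z=1$ on $S$, $z=0$ on $D$, and
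$$z_v=q^+(v)+(1-r(v))\sum_{u\in A}P_A(v,u)z_u\qquad(v\in U).\tag{6}$$

**Lemma 2.** *Suppose that the active set is constant from a fixed step $t_0$ onward and has the law of $\mathcal A(R)$. Suppose that after step $t_0$, nodes revise as in LT-R. Then for $v\notin R$ and $T\ge t_0$,*
$$\bigl|\mathbb P(v\in A_T^+)-\mathbb Ez_v(A)\bigr|\le\frac1{\rho\,(T-t_0+1)}\sum_\gamma w(\gamma)\prod_{i<k}\bigl(1-r(\gamma_i)\bigr),$$
*where the sum is over the simple paths $\gamma=(\gamma_0=v,\dots,\gamma_k)$, $k\ge0$, that avoid $R$.*

*Proof.* Condition on the history through step $t_0$, which determines $A$. For $u\in U$, let $\Delta_t(u)$ be the conditional probability that $u\in A_t^+$, minus $z_u(A)$. Define matrices on $U$ by
$$M(u,u')=(1-r(u))P_A(u,u'),\qquad N=I-\operatorname{diag}(\rho_u)(I-M).$$
Both are nonnegative and substochastic. Both have spectral radius below one, because $R$ is reachable from every node of $U$.

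By (1) and (6), $\Delta_{t+1}=N\Delta_t$ for $t\ge t_0$. Hence $|\Delta_{t_0+j}|\le N^j\mathbf 1$ entrywise. The vectors $N^j\mathbf 1$ are nonincreasing in $j$, and
$$\sum_{j\ge0}N^j\mathbf 1=(I-M)^{-1}\operatorname{diag}(\rho_u)^{-1}\mathbf 1\le\frac h\rho,\qquad\text{where }h=(I-M)^{-1}\mathbf 1.$$
It follows that $|\Delta_T(v)|\le h(v)/(\rho(T-t_0+1))$.

Expanding $(I-M)^{-1}$ as a power series gives
$$h(v)=\mathbb E\Bigl[\sum_{t:\,X_t\in U}\ \prod_{s<t}\bigl(1-r(X_s)\bigr)\Bigm|A\Bigr].$$
If $L_t=\gamma$, then each of $\gamma_0,\dots,\gamma_{k-1}$ was visited before time $t$. The product is then at most $\prod_{i<k}(1-r(\gamma_i))$. Group the times $t$ by the value of $L_t$, average over $A$, and apply Lemma 1(ii). Sets $A$ that do not contain $v$ contribute no error. ∎

In LT-R, activation ends by step $n$, so we take $t_0=n$. Lemma 2 shows that $F_\infty(S)=\sum_v\mathbb Ez_v(A)$. This expression involves neither first attitudes nor revision probabilities.

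In the sum of Lemma 2, consider the paths that end at a given node $x$. Their terms are the probabilities of disjoint events, on each of which $v$ has a positive verdict under the seed set $\{x\}$. They therefore total at most $f_v^+(\{x\})$. Summing over $x\notin D$ and over $v$ proves (3).

### A.5. Comparison with LT-N

Fix $v\notin R$, and let $L$ be the final loop erasure of the listening walk, with $L$ empty if $v\notin A$. For each node of $L$, call its last visit *retained*. Call all other visits *erased*. The retained visits occur in the order of $L$.

By Lemma 1(i), $\mathbb P(L=\gamma)=w(\gamma)$ for every path $\gamma$ from $v$ that ends at its first root. The coins are independent given the walk. So the verdict computed from the retained visits alone is positive with probability exactly $f_v^+(S)$. It agrees with the verdict of the whole walk unless some erased visit has a non-blank coin. Writing $E_x$ for the number of erased visits to $x$, we obtain
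$$|\mathbb Ez_v(A)-f_v^+(S)|\le\sum_{x\notin R}r(x)\,\mathbb EE_x.\tag{7}$$

The total number of visits to $x\notin R$ is $\sum_\gamma\Lambda_\gamma$, where $\gamma$ ranges over the simple paths from $v$ to $x$ that avoid $R$. For each such path, the following three objects are independent: the parents of $\gamma_0,\dots,\gamma_{k-1}$, the parent of $x$, and the set $\mathcal A(R\cup\gamma)$. Lemma 1(ii) therefore gives
$$\mathbb EE_x+\mathbb P(x\in L)\le\sum_\gamma\mathbb P\bigl(\text{the live path of }v\text{ begins with }\gamma,\text{ and }x\text{ has a parent in }\mathcal A(R\cup\gamma)\bigr).$$

The events on the right are disjoint. On each of them, following parents from $x$ leads first either to $R$ or back to $\gamma$. By Lemma 1(i), the first alternative has total probability $\mathbb P(x\in L)$. In the second, the live path of $v$ closes a cycle that contains $x$. Hence
$$\mathbb EE_x\le\mathbb P(\text{the live path of }v\text{ closes a cycle that contains }x).$$

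Substituting into (7) and summing over $v$ proves (2), since roots contribute no error. If no autonomous node lies on a cycle, then $\Xi=0$, and Section A.1 completes the proof. ∎

## B. Proof of Theorem 2

**Reduction.** Condition on the adoption process, with final set $Y$. Add a seed $\oplus$ and a detractor $\ominus$. Give each $v\in Y$ the weights $w(\oplus,v)=a^+(v)$ and $w(\ominus,v)=a^-(v)$. Set all autonomy factors to zero.

By induction on $t$, each $A_t$ is contained in the final LT set of this enlarged network, computed with the same thresholds. From step $n$ onward, the two processes use the same activation rule. Thus by step $2n$ the conversation, together with $\oplus$ and $\ominus$, equals that final set. From then on, revisions follow (1) in the enlarged network.

By Assumption 1, conditioning leaves the thresholds independent and uniform. So Lemma 2 applies with $t_0=2n$, and (7) holds with right side zero. The conditional probability that $v$ is positive therefore converges to the probability that the first root on its live path belongs to $S\cup\{\oplus\}$.

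**Submodularity.** We generate these live paths for all $Y$ at once. Each $u\in V\setminus D$ picks a friend $u'$ with probability $w(u',u)$, picks "good" with probability $a^+(u)$, picks "bad" with probability $a^-(u)$, and otherwise picks nothing. If $u\in Y$, the choices "good" and "bad" mean the parents $\oplus$ and $\ominus$. If $u\notin Y$, they mean no parent.

Fix these choices. Let $\pi$ be the path from $v$ that follows chosen friends, and put $g(S)=\mathbf 1\{S\cap\pi=\emptyset\}$. Averaged over $Y(S)$, the contribution of $v$ to $G_\infty(S)$ is
$$\begin{cases}1-g(S)\,(1-y_x(S))&\text{if }\pi\text{ ends at a node }x\text{ that picked “good”},\\[2pt]1-g(S)&\text{otherwise.}\end{cases}\tag{8}$$

The functions $g$ and $h=1-y_x$ are nonnegative, nonincreasing and supermodular, the latter by Assumption 2. Adding a node $u$ to $S$ lowers their product by
$$\bigl[g(S)-g(S\cup\{u\})\bigr]h(S)+g(S\cup\{u\})\bigl[h(S)-h(S\cup\{u\})\bigr].$$
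All four factors are nonnegative and nonincreasing in $S$. Hence (8) is monotone and submodular, and so is $G_\infty$.

**Convergence and approximation.** In Lemma 2, the paths from $v$ to $x$ contribute at most $\mathbb P(x\in\pi)$. By (8), the sum of these probabilities over $v$ is at most $G_\infty(\{x\})$. This proves the bound on $|G_T-G_\infty|$.

Sampling the choices and $Y(S)$ gives an unbiased estimate of $G_\infty(S)$ with values in $[0,n]$. The proof of Corollary 1 now applies, with $G_\infty$ in place of $f^+$ and with $\Xi=0$. ∎

## C. Proof of Theorem 3

We use the following result of Petrank (1994); it also follows from Theorem 2 of Liu and Tao (2026). There is a rational constant $\tau\in(0,1)$ for which, given a graph with $N$ vertices and $m$ edges and an integer $1\le K\le N$, it is NP-hard to distinguish two cases:

- Some $K$ vertices cover every edge.
- Every $K$ vertices leave at least $\tau m$ edges uncovered.

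### C.1. Construction

Put $\lambda=\tau/8$, $y=\lambda/4$, $\beta=\lambda^3/4$ and $J=\lceil\log_2N\rceil$. Create one detractor, and a node $s_i$ with no in-edges for each vertex $i$. Attach to them $M$ disjoint copies of the following circuit. The integers $M$, $H$ and $\ell$ are chosen in Section C.3.

- For each vertex $i$, a *critic* gives weight $1$ to $s_i$ and has $q^-=1$.
- An input node gives weight $1/N$ to each $s_i$. A second node gives weight $1$ to the input node and forms layer $0$.
- For $j=1,\dots,J$, layer $j$ has one *gate* for each edge of the graph. Each gate has a private *follower*, which gives it weight $1$.
- A gate gives weight $1/4$ to each of the two critics of its endpoints, weight $y$ to its follower, and weight $\lambda^2/4$ to the detractor. It divides a further weight $\beta$ equally over the preceding layer. These weights sum to less than one.
- An output node gives weight $1/m$ to each gate of layer $J$. It feeds a path of $\ell$ further nodes, the last of which feeds $H$ leaves. The path and leaf edges have weight $1$.

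For part (a), followers have $q^-=1$. All autonomy factors not specified are zero. The only cycles join a gate to its follower, so in part (b) no autonomous node lies on a cycle. In part (b), we take $T=J+\ell+4$.

### C.2. Analysis of a Copy That Contains No Seed

Call an edge *covered* if $s_i\in S$ for one of its endpoints $i$. Let $p_j$ be the average probability that a node of layer $j$ is positive. We measure this probability in the long run for (a), and at step $j+2$ for (b). In both cases, $p_0=|\{i:s_i\in S\}|/N$. Fix a gate $v$ in layer $j$.

**Part (a).** Let $X$ be the final active weight into $v$, excluding its follower. Let $X^+=\sum_uw(u,v)z_u(A)$, where $u$ ranges over layer $j-1$. The pair $(X,X^+)$ is independent of $b_v$. The gate is active exactly when $b_v\le X$, and its follower is then active too. By (6), the long-run probability that $v$ is positive is $\mathbb E[X^+\Phi]$, where
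$$\Phi=\frac X{X+y}.$$

**Part (b).** Positive attitudes travel at most one edge per step and never pass through a critic. So $v$ is not positive before step $j+2$, and its follower is not positive at step $j+1$.

Let $X'$ and $X$ be the active weights into $v$ at steps $j-1$ and $j+1$, excluding its follower. Let $X^+$ be the positive weight into $v$ at step $j+1$, all of which comes from layer $j-1$. The triple $(X',X,X^+)$ is independent of $b_v$. The gate is active at step $j+2$ exactly when $b_v\le X$. Its follower is active at step $j+1$ exactly when $b_v\le X'$. Thus $v$ is positive at step $j+2$ with probability $\mathbb E[X^+\Phi]$, where
$$\Phi=\frac{X'}{X+y}+\frac{X-X'}X.$$

**Both parts.** We have $\mathbb EX^+=\beta p_{j-1}$ and $X/(X+y)\le\Phi\le1$.

If the edge of $v$ is covered, then $X\ge1/4$, so $\Phi\ge1-\lambda$.

If it is uncovered, then $X$ lies in $[\lambda^2/4,\ \lambda^2/4+\beta]$, and in part (b) so does $X'$. Therefore
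$$\Phi\le\frac{\lambda^2/4+\beta}{y}+\frac{\beta}{\lambda^2/4}\le3\lambda.$$

Consequently, $p_j\ge(1-\lambda)\beta p_{j-1}$ if all edges are covered. If at least $\tau m$ edges are uncovered, then
$$p_j\le(1-\tau+3\lambda)\beta p_{j-1}=(1-5\lambda)\beta p_{j-1}.$$
Define
$$p=\frac KN\bigl((1-\lambda)\beta\bigr)^J,\qquad\Gamma=(1+4\lambda)^J.$$
Seeding a vertex cover of size $K$ gives $p_J\ge p$. Any set of at most $K$ seeds that leaves at least $\tau m$ edges uncovered gives $p_J\le p/\Gamma$, because $(1-\lambda)/(1-5\lambda)\ge1+4\lambda$.

For the output node, the same calculation applies with $\Phi=1$. The remaining nodes copy their predecessors with a delay of one step. Each leaf is therefore positive with probability $p_J$, in the long run for (a) and at step $T$ for (b).

### C.3. The Gap

Let $B$ be the number of non-leaf nodes in one copy, so $B\ge N$. Set
$$Q=\lceil\Gamma/p\rceil,\qquad M=KQ,\qquad H=BQ.$$
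Seeding a vertex cover of size $K$ gives objective value at least $MHp$.

Now let $S$ be any set of at most $K$ seeds that leaves at least $\tau m$ edges uncovered. At most $K$ copies contain a seed, so the value of $S$ is at most
$$N+K(B+H)+M\Bigl(B+\frac{Hp}\Gamma\Bigr)\le\frac{4MH}Q+\frac{MHp}\Gamma\le\frac{5MHp}\Gamma.$$
When a vertex cover of size $K$ exists, an approximation within a factor smaller than $\Gamma/5$ must therefore leave fewer than $\tau m$ edges uncovered. Such an approximation distinguishes the two cases.

It remains to choose $\ell$. We have $\Gamma=N^{\Omega(1)}$ and $Q=N^{O(1)}$, so $n\le\ell N^{c_0}$ for a constant $c_0$ that depends only on $\tau$. For (a), take $\ell=1$. For (b), take $\ell=N^{\lceil c_0/\delta\rceil}$, which gives $n\le\ell^{1+\delta}$ and hence $T\ge\ell\ge n^{1-\delta}$.

In both cases the construction has polynomial size. For all large $N$, we have $\Gamma/5>n^c$, where $c>0$ is an absolute constant in (a) and depends only on $\delta$ in (b). ∎
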